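# When Do Least Squares Prices Settle Down Regardless of the Competition?

Claude

*Autonomous unpublished manuscript*

## Abstract

A common pricing method regresses a seller's demand on its own price, charges the price that is optimal for the fitted curve, and repeats. Whether such prices settle down under competition has mostly been studied in particular linear markets. We show that for a large class of demand models the answer does not depend on the market.

Suppose that a seller fits an exponential model, or a constant-elasticity model with positive cost, to all its data and prices in a compact range above cost. Then for every bounded sequence of log demands its prices converge in density, that is, outside a vanishing fraction of periods. The same holds for the linear model if demands are bounded, average demand stays above a positive level, and the largest permitted margin is less than twice the smallest. Nothing else is assumed about the true demand, the noise, or the number and behavior of competitors.

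We also prove a converse. Among smooth models in which demand is a function of a linear index in price, this guarantee holds on short price ranges if and only if the model has constant cost pass-through. In particular, a seller with a logit model can be driven back and forth across its price range forever. The convergence comes from a one-way constraint on prices, which also restricts when a monopoly model can capture a competitor's response.

## 1 Introduction

Many revenue management systems follow a routine with three elements:

[A] The seller adopts a demand curve that has two unknown parameters and depends only on its own price.

[B] It fits the parameters by least squares to all of its past prices and demands.

[C] It charges the best price for the fitted curve, without deliberate experiments, and returns to [B].

Such a *monopoly model* omits competitors. Cooper, Homem-de-Mello and Kleywegt (2015) asked whether the resulting prices converge. They also asked whether the fitted curve eventually absorbs the competitors' reactions, a conjecture they named the Market Response Hypothesis. With both parameters unknown, they obtained convergence in a deterministic linear duopoly from specially constructed initial prices. The question for arbitrary initial prices goes back to Kirman (1975, 1983).

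The difficulty appears to lie in the interaction, since each seller's prices contaminate the other sellers' regressions. Existing results therefore specify the true demand and the rule that each competitor follows, and then study the joint process. But a seller with a wrong model rarely knows how it is wrong. It may face many competitors, nonlinear demand, buyers who remember past prices, or a market that changes over time.

Our main result removes the need to specify any of these. We consider the exponential and constant-elasticity models, and the linear model with margins restricted to a ratio below two. For these models, prices converge in density for *every* bounded sequence of observations (with average demand bounded away from zero in the linear case). Convergence is thus a property of the routine [A]–[C] itself.

The reason is that a seller's past prices determine an *anchor*, a price at which no demand observation can change the recommendation. Once the seller has accumulated enough price variation, its price cannot cross the anchor. The anchor moves toward the price, so it moves in one direction forever.

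Our second result identifies the models for which this happens. Among smooth models with a linear index in price, the guarantee holds on short price ranges exactly when cost pass-through is constant. For every other such model, including logit and probit, some bounded sequence of observations makes even the average price oscillate.

Section 2 sets up the framework and summarizes the results, and Section 3 discusses earlier work. The results are in Section 4, and Section 5 concludes. Proofs omitted from the text are in the Appendix.

## 2 Preliminaries and Overview of Results

Consider a seller with unit cost $c\ge 0$ that chooses its price $p$ from a compact range above $c$. Its monopoly model predicts demand $F(a+\alpha z)$, where the regressor $z$ is either $p$ or $\log p$. We also call $z$ the price, and write $I=[z_{\min},z_{\max}]$ for its range. The function $F$ is three times continuously differentiable on an open interval $\mathcal Y$, with $F>0$ and $F'>0$.

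Let $R:=F/F'$, and assume the second-order condition $1+R'>0$. Estimated marginal profit has the sign of
$$\mu(z):=R(a+\alpha z)+\alpha\, r(z),\tag{1}$$
where $r(z)=z-c$ if $z=p$, and $r(z)=1-ce^{-z}$ if $z=\log p$. When $z=p$, the optimal price responds to cost at the *pass-through* rate $dp/dc=1/(1+R')$. Pass-through is therefore constant exactly when $R$ is affine.

**Modeling Error with Learning.** In period $n=0,1,\dots$ the seller charges $z_n$ and records a *response* $y_n$, which is its demand transformed by $F^{-1}$. For the linear model $F(y)=y$, the response is demand itself and may be zero. For $F=\exp$, it is log demand. Unless stated otherwise, the responses are arbitrary real numbers.

The first $n_0\ge2$ prices are arbitrary points of $I$, not all equal. For $n\ge n_0$, let $a_n+\alpha_n z$ be the least squares line for the data $(z_j,y_j)$, $j<n$, and let $\mu_n$ be the corresponding function (1). Put
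$$m_n:=\frac1n\sum_{j<n}z_j,\qquad \bar y_n:=\frac1n\sum_{j<n}y_j,\qquad S_n:=\sum_{j<n}(z_j-m_n)^2,$$
$$u_n:=z_n-m_n,\qquad e_n:=y_n-a_n-\alpha_nz_n=y_n-\bar y_n-\alpha_nu_n .$$
Then
$$m_{n+1}-m_n=\frac{u_n}{n+1},\qquad S_{n+1}-S_n=\frac{n\,u_n^2}{n+1}.\tag{2}$$
The first $n$ residuals of the old line are orthogonal to the regressors. So the change in the line is the least squares fit to the responses $(0,\dots,0,e_n)$:
$$(a_{n+1}-a_n)+(\alpha_{n+1}-\alpha_n)z=e_n\left[\frac1{n+1}+\frac{(z_n-m_{n+1})(z-m_{n+1})}{S_{n+1}}\right].\tag{3}$$

**Regular Sellers.** Suppose that one of the following holds:

(i) $z=p$ and $R$ is affine with slope $\lambda>-1$;

(ii) $z=\log p$, $F=\exp$ and $c>0$, so that $R\equiv1$ and $\lambda:=0$.

Case (i) includes the linear model ($\lambda=1$) and the exponential model ($\lambda=0$). Case (ii) is the constant-elasticity model. We extend $R$ affinely to $\mathbb R$ and put $\psi(z):=r(z)+\lambda z$, so that $\psi'>0$. We call the seller *regular* if, in addition,
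$$\psi(z)-\lambda z'>0\qquad\text{for all } z,z'\in I.\tag{4}$$

Condition (4) is automatic for the exponential and constant-elasticity models. For the linear model it reads $z_{\max}-c<2(z_{\min}-c)$, which allows, for example, margins within 30% of a reference margin. For any $\lambda$, it holds on all sufficiently short ranges around a given price.

For a regular seller,
$$\mu_n(z)=R(\bar y_n)+\alpha_n\big(\psi(z)-\lambda m_n\big).\tag{5}$$
If $R(\bar y_n)>0$, then $\mu_n(z)/(\psi(z)-\lambda m_n)$ is strictly decreasing on $I$. The seller then charges the zero of $\mu_n$ in $I$ if there is one. Otherwise it charges $z_{\max}$ if $\mu_n>0$ on $I$, and $z_{\min}$ if $\mu_n<0$ on $I$. This is certainty equivalent control: the price maximizes estimated profit over $I$ whenever the fitted curve is defined there. If $R(\bar y_n)\le0$, any price in $I$ is allowed.

**Convergence in Density.** A sequence $z_n$ *converges in density* to $z_\infty$ if, for each $\epsilon>0$, the fraction of periods $j<n$ with $|z_j-z_\infty|>\epsilon$ tends to zero. For bounded sequences this is equivalent to
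$$\frac1n\sum_{j<n}|z_j-z_\infty|\to0 .$$
The empirical distribution of prices then tends to a point mass. This is stronger than convergence of the average price, and it excludes periodic cycles.

**Overview of Main Results.** Theorem 1 shows that a regular seller's prices converge in density whenever its responses are bounded and $R(\bar y_n)$ stays above a positive level. Proposition 1 shows that ordinary convergence can fail under the same assumptions. Theorem 2 shows that convergence in density can fail for every model with $z=p$ and nonconstant pass-through. Section 4.3 applies these ideas to stationary markets and treats demand consistency, the Market Response Hypothesis, and profits.

## 3 Literature Review

Kirman (1975, 1983) introduced least squares learning with monopoly models in a symmetric linear duopoly. He found initial prices from which the process stops after three periods, and left general convergence open. Brousseau and Kirman (1992) argued that the convergence seen in simulations is only apparent, because new observations receive less and less weight. Cooper et al. (2015) extended Kirman's construction to asymmetric sellers. They also proved almost sure convergence when the slope is known and, for symmetric sellers, when the intercept is known.

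The closest work is Baek, Farias and Wu (2026). They derive a fluid-limit differential equation for symmetric linear markets after a phase of independent exploration. They show that a common direction of price movement across sellers is forward invariant, and that it produces prices above the Nash equilibrium. For two sellers they also prove that the solution of the equation converges (their Proposition 3.1).

Our invariance is related to theirs, but it holds for each seller separately, in discrete time, and without reference to the true demand. Theorem 1 does not contain their duopoly result, which gives ordinary convergence of the fluid limit without condition (4). Our Proposition 4 uses their covariance mechanism.

Wu and Zeevi (2026) study noisy linear markets with added price perturbations. Their Theorem 3 gives convergence of average prices on the event that each seller's $S_n$ grows within prescribed sublinear bounds. For regular sellers without perturbations, we need no growth condition. Light and Wang (2026) obtain convergence to conjectural variations equilibria when sellers keep experimenting and demand satisfies suitable conditions.

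For a single decision maker with a correct model, Lai and Robbins (1982), den Boer and Zwart (2014), and Keskin and Zeevi (2018) show that certainty equivalent control can stop at a wrong decision. The idea that a learner may be unable to cross an uninformative price appears in the two-hypothesis models of McLennan (1984) and Harrison, Keskin and Zeevi (2012). There the uninformative price is fixed. Our anchor moves, and its motion is what gives convergence.

The demand curves with constant pass-through were identified by Bulow and Pfleiderer (1983). We know of no earlier link between this class and the convergence of learning.

## 4 Dynamics of Monopoly Models

### 4.1 The Case with Constant Pass-Through

**Convergence.** The main result is a deterministic inequality. It therefore applies to each sample path of a random market.

**Theorem 1.** *Consider a regular seller and a compact interval $K$ on which $R>0$. There is a constant $C$, depending only on the model, $c$, $I$ and $K$, with the following property. For all initial prices and all responses with $\bar y_n\in K$ for $n\ge n_0$,*
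$$\sum_{n=N}^{T}\frac{|z_n-m_n|}{n+1}\le C\left(1+\sqrt{Y/N}\right)\tag{6}$$
*whenever $n_0\le N\le T$ and $Y\ge\max\{1,|y_N|,\dots,|y_T|\}$. In particular, if the responses are bounded, then $m_n$ has finite total variation and $z_n$ converges in density to $\lim m_n$.*

It suffices that $\bar y_n\in K$ eventually, because $n_0$ can be increased. Declining weights alone bound the sum in (6) only by a multiple of $\log T$. So the convergence is real, and is not an effect of slow adjustment.

The next corollary concerns the procedure of Kirman and of Cooper et al., which has no price bounds.

**Corollary 1.** *Suppose that a seller with the linear model and $c=0$ has $\alpha_n<0$ and charges $p_n=-a_n/(2\alpha_n)$ for all $n\ge n_0$. Suppose that its demands are bounded and $\liminf\bar y_n>0$. If $\liminf p_n>0$ and $\limsup p_n<2\liminf p_n$, then $p_n$ converges in density.*

A weaker conclusion survives when the noise is unbounded.

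**Corollary 2.** *Suppose that a regular seller has responses $y_n=f_n+\varepsilon_n$. Here $f_n$ lies in a fixed compact interval on which $R>0$, and the $\varepsilon_n$ are martingale differences with bounded variances. Then, with probability one, $\sum_{n_0\le n\le T}|z_n-m_n|/(n+1)=O(\log\log T)$.*

The mode of convergence in Theorem 1 cannot be replaced by ordinary convergence.

**Proposition 1.** *There are a regular seller with the exponential model and a bounded response sequence for which $z_n$ does not converge.*

**Intuition for the Theorem and Intermediate Results.** In the exponential model the price depends only on the fitted slope, and an observation at the mean price cannot change that slope. In the linear model with $c=0$, the lines that recommend $z$ all pass through $(2z,0)$. At one particular price $z$, a new observation only rotates the fitted line about that point. In both cases the special price is the zero of
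$$G_n(z):=\sum_{j<n}(z-z_j)\big(\psi(z)-\lambda z_j\big)=n(z-m_n)\big(\psi(z)-\lambda m_n\big)+\lambda S_n .\tag{7}$$
This function depends on past prices only. By the second expression, there is a constant $L$ such that $G_n$ is $nL$-Lipschitz on $I$.

**Lemma 1.** *For a regular seller and $n\ge n_0$, the function $G_n$ has a unique zero $\rho_n\in I$, the anchor, and $G_n(z)$ has the sign of $z-\rho_n$. The numbers $z_n-\rho_n$, $\rho_{n+1}-\rho_n$ and $z_n-\rho_{n+1}$ have the same sign in $\{-1,0,1\}$. Moreover, for a constant $B$,*
$$|z_n-\rho_n|\le B(n+1)\,|\rho_{n+1}-\rho_n|.\tag{8}$$

The effect of an observation on marginal profit is exactly proportional to $G_n(z_n)$.

**Lemma 2.** *For a regular seller and $n\ge n_0$,*
$$\mu_{n+1}(z_n)-\mu_n(z_n)=\frac{e_n\,G_{n+1}(z_n)}{(n+1)S_{n+1}},\qquad G_{n+1}(z_n)=G_n(z_n).$$

The price step is thus at most a multiple of the distance to the anchor. That multiple is small when $S_{n+1}$ is large.

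**Lemma 3.** *In the setting of Theorem 1 there is a constant $C_0$ with the following property. If $Y\ge\max\{1,|y_n|\}$ and $S_{n+1}\ge C_0Y$, then $z_{n+1}-\rho_{n+1}$ has the same sign as $z_n-\rho_n$.*

**Proof of Theorem 1.** Let $M$ be the first $n\in[N,T]$ with $S_{n+1}\ge C_0Y$, and let $M=T+1$ if there is none. If $M>N$, then $S_M<C_0Y$. By (2) and the Cauchy–Schwarz inequality,
$$\sum_{n=N}^{M-1}\frac{|u_n|}{n+1}\le (S_M-S_N)^{1/2}\Big(\sum_{n\ge N}\frac1{n(n+1)}\Big)^{1/2}\le\sqrt{C_0Y/N}.$$

Since $S_n$ is nondecreasing, Lemma 3 shows that $z_n-\rho_n$ has constant sign for $M\le n\le T$. By Lemma 1 the anchor is monotone over these periods. Hence $\sum_{n=M}^T|\rho_{n+1}-\rho_n|\le|I|$, and (8) gives
$$\sum_{n=M}^T\frac{|z_n-\rho_n|}{n+1}\le B|I|.\tag{9}$$

Next we compare $\rho_n$ with $m_n$. Let $\ell_n:=\frac1n\sum_{j<n}|z_j-\rho_n|$, so that $|m_n-\rho_n|\le\ell_n\le|I|$. The triangle inequality and (8) give
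$$\ell_{n+1}\le\ell_n-\frac{\ell_n}{n+1}+(1+B)|\rho_{n+1}-\rho_n| .$$
Summing, we obtain $\sum_{n=M}^T\ell_n/(n+1)\le\ell_M+(1+B)|I|$. Since $|u_n|\le|z_n-\rho_n|+\ell_n$, this and (9) prove (6).

If the responses are bounded, let $T\to\infty$. By (2), $m_n$ has finite total variation and so has a limit $z_\infty$. Kronecker's lemma gives $\frac1n\sum_{j<n}|z_j-m_j|\to0$, with the sum starting at $n_0$. Therefore $\frac1n\sum_{j<n}|z_j-z_\infty|\to0$. □

### 4.2 The Case with Variable Pass-Through

Now let $z=p$, and let $R$ be nonlinear. When $\alpha_n<0$, the function $\mu_n$ is strictly decreasing on its domain. We need only assume that the seller charges its zero whenever that zero is interior to $I$.

**Theorem 2.** *Let $J\subset\mathcal Y$ be an open interval on which $R''\ne0$, and let $p'<p''$ be interior points of $I$. Suppose that for some $\Pi>0$ we have $\Pi/(p-c)\in F(J)$ for all $p\in[p',p'']$. Then there are initial prices, and responses in a compact subset of $J$, such that*
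$$\liminf m_n\le p'<p''\le\limsup m_n .$$

For the logit model $R(y)=1+e^y$, and for the probit model $R(y)=\int_0^\infty e^{yt-t^2/2}\,dt$. In both cases $R',R''>0$ on $\mathbb R$, so the theorem applies to any interior prices $p'<p''$. A single competitor can generate the responses, provided its price can move the seller's demand over the required set.

The two theorems give the characterization.

**Corollary 3.** *For a model with $z=p$, the following are equivalent.*

*(a) Pass-through is constant.*

*(b) Every price above $c$ is interior to some range $I$ on which prices converge in density, for all initial prices and all responses that stay in a compact subset of $\mathcal Y$.*

**Proof.** Under (a), a short range satisfies (4), and Theorem 1 applies. If (a) fails, then $R''\neq0$ on an open interval $J$. Given any range, an interior price $p$, and $y\in J$, put $\Pi=(p-c)F(y)$. Then apply Theorem 2 with $p'$ and $p''$ close to $p$. □

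**Intuition for the Theorem and Intermediate Results.** Curvature of $R$ adds a term of order $1/n$ to the recursion that otherwise preserves the direction of movement. We use this term to select either direction. A run of high demands then amplifies the selection into a price change of fixed size.

Measure prices from cost, so that $c=0$. The *state* is $x_n=(p_n,v_n)$, where $v_n=a_n+\alpha_np_n$. It determines the fitted line, because $\alpha_n=-R(v_n)/p_n$. We construct the responses $y_n=v_n+e_n$ by choosing $e_n$. Put
$$U_n:=nu_n,\qquad W_n:=\sum_{j<n}(p_n-p_j)^2,\qquad H_n:=p_nU_n+R'(v_n)W_n .$$
Here $H_n$ is the analogue of $G_n(z_n)$, and
$$W_n=S_n+U_n^2/n=S_{n+1}+U_n^2/(n+1).$$
To *hold* the seller is to choose $e_n=0$. Holding leaves $x_n$, $U_n$, $W_n$ and $H_n$ unchanged. Under indefinite holding, $m_n$ tends to the held price and $S_n$ increases to the held value of $W_n$.

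We fix the parameters in the following order.

1. Choose $\epsilon>0$ so that the arc $\mathcal A:=\{(p,v):pF(v)=\Pi,\ p'-\epsilon\le p\le p''+\epsilon\}$ has a compact neighborhood $\mathcal N$ in $(\operatorname{int}I)\times J$.
2. Choose $E\in(0,1]$ so that $v\pm E\in J$ for all $(p,v)\in\mathcal N$.
3. Let $\delta\in(0,\epsilon)$ be sufficiently small.

Constants denoted by $C$, $\underline\kappa$ and $\overline\kappa$ are positive and do not depend on $\delta$. All histories below have $S_{n_0}\ge1/\delta$ and responses in a fixed compact subset of $J$. We call period $n\ge n_0$ *tame* if
$$\operatorname{dist}(x_n,\mathcal A)\le\sqrt\delta,\qquad|u_n|\le\delta,\qquad S_n\le\delta^2n .$$

**Lemma 4.** *If $n$ is tame and $|e_n|\le E$, then $|x_{n+1}-x_n|\le C\delta^2$ and*
$$H_{n+1}=\Big(1+\frac{\kappa_ne_n}{S_{n+1}}\Big)H_n+\frac{e_n}{n+1}\Big(\frac{W_n}{S_{n+1}}\Big)^2\Big[R''(\xi_n')S_{n+1}+\tfrac12\kappa_nR''(\xi_n)e_n\Big],\tag{10}$$
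*where $\kappa_n\in[\underline\kappa,\overline\kappa]$ and $\xi_n,\xi'_n$ are within $C\delta^2$ of $v_n$. If $W_n/n\to0$ and $x_n\to x=(p,v)$ along a family of such periods, then $x_{n+1}\to x$, $\xi_n\to v$, $\xi'_n\to v$, and*
$$\kappa_n\to\kappa(x):=\frac{p^2}{R(v)(1+R'(v))}.$$

The next lemma is the amplification step.

**Lemma 5.** *There is $\Lambda\ge1$ with the following property for all small $\delta$. Consider histories of lengths $N\to\infty$ in which $x_N\to x=(p,v)\in\mathcal A$, $W_N$ stays bounded, and $N|H_N|\ge\Lambda S_N^2$. Choose $e_n=E$ from period $N$ until the first period $\tau$ with $|u_\tau|\ge\delta/2$. For large $N$, the period $\tau$ is finite, periods $N,\dots,\tau$ are tame, $p_\tau-p$ has the sign of $H_N$, and*
$$\delta/3\le|p_\tau-p|\le\delta,\qquad |x_\tau-x|\le C\delta,\qquad p_\tau F(v_\tau)>\Pi .$$

The last lemma selects the direction. It is the only step that uses $R''\ne0$.

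**Lemma 6.** *Suppose that the seller is being held at $(p,v)$, where $x^*=(p,v^*)\in\mathcal A$ and $0<v-v^*<\sqrt\delta/2$. Let $s\in\{-1,1\}$. Then there are continuations of lengths $N\to\infty$, with $|e_n|\le E$ and states in $\mathcal N$, such that $x_N\to x^*$, $W_N$ stays bounded, and $sNH_N\ge\Lambda S_N^2$.*

**Proof of Theorem 2.** Choose a state with price $p'$ slightly above $\mathcal A$. As initial data, use two prices near $p'$, with responses exactly on the line of that state. Repeat them until $S_{n_0}\ge1/\delta$.

A *round* with direction $s$ consists of a hold, a sufficiently long continuation from Lemma 6, and the step of Lemma 5. It changes the price by between $\delta/3$ and $\delta$ in direction $s$. It ends above $\mathcal A$, at vertical distance at most $C\delta<\sqrt\delta/2$, so another round can follow.

Use $s=1$ until the price exceeds $p''$, then $s=-1$ until it is below $p'$, and repeat forever. Rounds end at prices in $[p'-\delta,p''+\delta]$, so the lemmas always apply. At each turning point, hold until $m_n>p''$ or $m_n<p'$, respectively. □

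### 4.3 The Case with a Stationary Market

Consider finitely many regular sellers, which may use different models. Let $\mathbf z_n$ be the vector of their prices. Seller $i$ observes
$$y_{i,n}=f_i(\mathbf z_n)+\varepsilon_{i,n}.\tag{11}$$
We assume that $f_i$ is continuous, that $R_i(f_i)>0$ on the product of the price ranges, and that the $\varepsilon_{i,n}$ are bounded martingale differences. The pricing game need not have a pure Nash equilibrium.

**Demand Consistency.** At an interior limit, a seller's model predicts its mean response correctly.

**Proposition 2.** *With probability one, $\mathbf z_n$ converges in density to some $\mathbf z_\infty$. If $z_{i,\infty}$ is interior, then seller $i$'s fitted line converges in density. The limit line has value $f_i(\mathbf z_\infty)$ at $z_{i,\infty}$, and its slope is $-R_i(f_i(\mathbf z_\infty))/r_i(z_{i,\infty})$.*

**Market Response Hypothesis.** Consider two sellers $i$ and $j$. Suppose that seller $i$ departs from its rule in period $n$ and charges $z$ forever, while seller $j$ keeps its rule and its data. By Theorem 1, seller $j$'s prices converge in density to some $\pi_n(z)$. A *long-run reaction function* assigns to each $z$ a limit point $\pi(z)$ of $\pi_n(z)$ as $n\to\infty$.

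Following Cooper et al., seller $i$'s model *captures competition* if its limit line equals $f_i(z,\pi(z))$ for all $z$. Their analysis of the long-run reaction assumes that the competitor's estimates become correct after the departure. We make no such assumption.

**Proposition 3.** *Suppose that seller $j$'s possible responses lie in a compact interval $K\subset[-Y,Y]$ on which $R_j>0$, where $Y\ge1$. Suppose that $S_{j,n}\ge C_0Y$ for some $n$. Then either $\pi(z)\ge z_{j,\infty}$ for all $z$, or $\pi(z)\le z_{j,\infty}$ for all $z$.*

*Suppose also that $f_i$ is differentiable in $z_i$ and strictly increasing in $z_j$, that $z_{i,\infty}$ is interior, and that seller $i$'s model captures competition. Then $z_{i,\infty}$ satisfies the first-order condition for maximizing $(p_i-c_i)F_i(f_i(z_i,z_{j,\infty}))$. If $f_i$ is affine, then $\pi$ is constant.*

Under these assumptions, a monopoly model in a linear market captures a least squares competitor's long-run reaction only if the competitor does not react at all.

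**Effects of Modeling Error on Profits.** The fixed direction of movement can determine whether the sellers gain or lose. Suppose that there are at least two sellers, that all have $F=\exp$, that there is no noise, and that
$$f_i(\mathbf z)=\beta_{i0}+\sum_j\beta_{ij}z_j,\qquad\beta_{ij}>0\text{ for }j\ne i .$$
Assume that the Nash prices, given by $1+\beta_{ii}r_i(z_i^*)=0$, are interior. Assume also that the initial prices have zero sample covariance across sellers, and that each $S_{i,n_0}$ exceeds the threshold of Lemma 3. Each seller then starts with the correct slope and charges exactly its Nash price in period $n_0$.

**Proposition 4.** *Under these assumptions, the following hold.*

*(a) If $m_{i,n_0}<z_i^*$ for all $i$, then $z_{i,\infty}>z_i^*$ for all $i$. If the sellers are also symmetric, including their initial means and variances, then each earns strictly more at the limit than at the Nash equilibrium.*

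*(b) If there are two sellers, with $m_{1,n_0}<z_1^*$ and $m_{2,n_0}>z_2^*$, then each earns strictly less at the limit than at the Nash equilibrium.*

## 5 Concluding Remarks

A seller may be tempted to read stable prices and accurate forecasts as evidence that its model is adequate. For a regular seller, this evidence is weak. Under the conditions of Theorem 1, prices settle in density whatever the market does. In the stationary markets of Section 4.3, forecasts at interior limits become accurate as well. Whether this guarantee is available depends on the functional form chosen for the regression.

The results have limits. Theorem 1 concerns two-parameter models, a fixed cost, and sellers that keep all their data. It does not cover the linear model on wide price ranges, beyond Corollary 1. With unbounded noise we obtain only Corollary 2. We have not determined which stationary markets give ordinary convergence. Finally, Theorem 2 uses a designed sequence of demands, and does not show that competing logit sellers cycle on their own.

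## References

J. Baek, V. F. Farias, and F. Wu. Misspecified estimate-then-optimize leads to supra-competitive prices. arXiv:2605.16064, 2026.

V. Brousseau and A. Kirman. Apparent convergence of learning processes in mis-specified games. In *Game Theory and Economic Applications*, pages 303–331. Springer, 1992.

J. I. Bulow and P. Pfleiderer. A note on the effect of cost changes on prices. *Journal of Political Economy*, 91(1):182–185, 1983.

Y. S. Chow. On a strong law of large numbers for martingales. *Annals of Mathematical Statistics*, 38(2):610, 1967.

W. L. Cooper, T. Homem-de-Mello, and A. J. Kleywegt. Learning and pricing with models that do not explicitly incorporate competition. *Operations Research*, 63(1):86–103, 2015.

A. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 60(3):770–783, 2014.

J. M. Harrison, N. B. Keskin, and A. Zeevi. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3):570–586, 2012.

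N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 66(4):1136–1167, 2018.

A. P. Kirman. Learning by firms about demand conditions. In *Adaptive Economic Models*, pages 137–156. Academic Press, 1975.

A. Kirman. Mistaken beliefs and resultant equilibria. In *Individual Forecasting and Aggregate Outcomes*, pages 147–166. Cambridge University Press, 1983.

T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3(1):50–73, 1982.

B. Light and W. Wang. Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure. arXiv:2602.12888, 2026.

A. McLennan. Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control*, 7(3):331–347, 1984.

Y. Wu and A. Zeevi. Oblivious learning and collusive pricing. arXiv:2606.05363, 2026.

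## Appendix

We use one result from probability: averages of martingale differences with bounded variances tend to zero with probability one (Chow 1967). Throughout, $\Delta$ denotes the change from period $n$ to period $n+1$.

**Proof of Lemma 1.** Let $\gamma>0$ be the minimum of the left side of (4). The past prices are not all equal, so the first expression in (7) gives $G_n(z_{\min})<0<G_n(z_{\max})$.

If $\lambda=0$, then $G_n(z)=n(z-m_n)\psi(z)$, and $\rho_n=m_n$. Otherwise $G_n$ is a quadratic polynomial with opposite signs at the endpoints. In either case it has exactly one zero in $I$, and it has the sign of $z-\rho_n$.

From (7),
$$G_{n+1}(z_n)=G_n(z_n),\qquad G_{n+1}(\rho_n)=(\rho_n-z_n)\big(\psi(\rho_n)-\lambda z_n\big).$$
The first equality shows that $z_n-\rho_{n+1}$ has the sign of $z_n-\rho_n$. The second shows the same for $\rho_{n+1}-\rho_n$. Finally,
$$\gamma|z_n-\rho_n|\le|G_{n+1}(\rho_n)|\le(n+1)L|\rho_{n+1}-\rho_n| ,$$
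so (8) holds with $B=L/\gamma$. □

**Proof of Lemma 2.** Since $R$ is affine, (1) and (3) give
$$\mu_{n+1}(z)-\mu_n(z)=e_n\left[\frac{\lambda}{n+1}+\frac{(z_n-m_{n+1})(\psi(z)-\lambda m_{n+1})}{S_{n+1}}\right].$$
Put $z=z_n$ and use the second expression in (7). The equality $G_{n+1}(z_n)=G_n(z_n)$ was noted above. □

**Proof of Lemma 3.** By Lemma 1 it suffices to show that
$$|z_{n+1}-z_n|\le\tfrac12|z_n-\rho_{n+1}|.\tag{A–1}$$

Let $w(z):=\psi(z)-\lambda m_{n+1}$. If $z_{n+1}>z_n$, the pricing rule gives $\mu_n(z_n)\le0\le\mu_{n+1}(z_{n+1})$. By (5), $\alpha_{n+1}\ge-R(\bar y_{n+1})/w(z_{n+1})$. Hence
$$\mu_{n+1}(z_n)-\mu_n(z_n)\ge R(\bar y_{n+1})\frac{\psi(z_{n+1})-\psi(z_n)}{w(z_{n+1})}\ge c_1(z_{n+1}-z_n)$$
for a constant $c_1>0$. If $z_{n+1}<z_n$, all these inequalities are reversed. Lemma 2 and the Lipschitz bound on $G_{n+1}$ now give
$$|z_{n+1}-z_n|\le\frac{L|e_n|}{c_1S_{n+1}}\,|z_n-\rho_{n+1}| .$$

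Let $A:=\max_KR/\gamma$. If $|\alpha_n|\le4A$, then $|e_n|$ is at most a constant times $Y$. So (A–1) holds when $C_0$ is large.

If $|\alpha_n|>4A$, use (2) and (3) to write
$$\alpha_{n+1}=\frac{S_n}{S_{n+1}}\alpha_n+\frac{n\,u_n(y_n-\bar y_n)}{(n+1)S_{n+1}} .$$
Since $S_{n+1}-S_n\le|I|^2$, a large $C_0$ makes $S_n/S_{n+1}\ge1/2$ and makes the last term at most $A$ in absolute value. Then $\alpha_n$ and $\alpha_{n+1}$ have the same sign, and both exceed $A$ in absolute value. By (5), $z_n$ and $z_{n+1}$ are the same endpoint of $I$, and (A–1) holds. □

**Proof of Corollary 1.** Choose $I=[l,h]$ with $0<l<\liminf p_n$ and $\limsup p_n<h<2l$. For large $n$, both $p_n$ and $m_n$ lie in $I$, and $p_n$ is the zero of $\mu_n$. Also $G_n(l)<0<G_n(h)$ for large $n$, because all but finitely many terms in (7) have the required sign and are bounded away from zero.

The proofs of Lemmas 1–3 and Theorem 1 use the early prices only through these facts and the bound on $\ell_M$. Since $\ell_M$ is still bounded, the conclusion follows. □

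**Proof of Corollary 2.** By the strong law, $\bar y_n$ eventually lies in a slightly larger compact interval $K$ on which $R>0$. By Chebyshev's inequality and the Borel–Cantelli lemma, $|y_n|\le n^{2/3}$ eventually. For large $N$, apply (6) with $T=\lfloor N^{3/2}\rfloor$ and $Y=N$. Each such block contributes at most $2C$, and $O(\log\log T)$ blocks reach any horizon $T$. □

**Proof of Proposition 1.** Take $c=0$ and $I=[1,3]$, so that interior prices are $p_n=-1/\alpha_n$. Put $U_n=nu_n$. Choose initial data with $p_{n_0}=2$, $S_{n_0}\ge100$ and $0<U_{n_0}\le1$.

A *spike* starting in period $N$ uses $e_n=1$ until $u_n\ge1/10$, and then $e_n=-1$ until $U_n\le1$. Between spikes we use $e_n=0$, which keeps $p_n$ and $U_n$ constant.

While $m_n\in[1.5,2.5]$ and $0<u_n\le0.11$, equation (3) keeps the next price interior and gives
$$U_{n+1}=U_n\big(1+p_np_{n+1}e_n/S_{n+1}\big).$$
The factor lies in $[0.91,1.09]$, so $0<u_n\le0.11$ persists. During a spike,
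$$|\Delta\log U_n|\ge\frac1{2S_{n+1}},\qquad\Delta\log S_n\le\frac1{10}|\Delta\log U_n|.$$

Up to period $2N$, the total variation of $\log U_n$ in the spike is at most $2\log N+O(1)$. Hence $S_n=O(N^{1/5})$, and the spike ends within $O(N^{1/5}\log N)$ periods. The spike and the following hold therefore change $m_n$ and $\bar y_n$ by $o(1)$ as $N\to\infty$.

Start successive spikes so late that these changes sum to less than $1/4$. Then $m_n$ remains in $[1.5,2.5]$, and $y_n=\bar y_n+\alpha_nu_n+e_n$ is bounded. But $p_n-m_n\ge1/10$ infinitely often, so $p_n$ does not converge. □

**Proof of Lemma 4.** Drop the index $n$, and use the subscript $+$ for $n+1$. By (3), the fitted value at $p$ changes by $et$, where
$$t=\frac{W}{(n+1)S_+},\qquad\text{and}\qquad\Delta\alpha=\frac{eU}{(n+1)S_+}.$$
Tameness and $S\ge1/\delta$ give $t\le2\delta^3$ and $|\Delta\alpha|\le\delta^2$. The derivative $\mu'=\alpha(1+R')$ is bounded away from zero near $p$. So the new zero exists, and $|x_+-x|\le C(t+|\Delta\alpha|)\le C\delta^2$.

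Taylor's theorem gives
$$\mu_+(p)=R(v+et)-R(v)+p\,\Delta\alpha=\frac{eH}{(n+1)S_+}+\tfrac12R''(\xi)e^2t^2 .$$
By the mean value theorem, with $D=-\alpha_+(1+R'(\xi''))>0$ for an intermediate point $\xi''$,
$$(n+1)\Delta p=\frac1D\Big[\frac{eH}{S_+}+\tfrac12R''(\xi)e^2(n+1)t^2\Big],\qquad\Delta v=et+\alpha_+\Delta p.\tag{A–2}$$

Next, $U_+=U+(n+1)\Delta p$ and $W_+=W+2U\Delta p+(n+1)(\Delta p)^2$. Write $R'(v_+)-R'(v)=R''(\xi')\Delta v$. Then
$$\Delta H=(n+1)\Delta p\,Q+R''(\xi')Wet,$$
where
$$Q=p_++\frac U{n+1}+R'(v_+)\Big(\frac{2U}{n+1}+\Delta p\Big)+R''(\xi')\alpha_+\frac W{n+1}=p+O(\delta).$$
Put $\kappa_n=Q/D$, which lies between positive constants. Substituting (A–2), and using $Wt=(n+1)t^2S_+$ and $(n+1)t^2=(W/S_+)^2/(n+1)$, gives (10).

If $W/n\to0$, then $u$, $t$, $\Delta\alpha$ and $\Delta p$ all tend to zero. Hence $Q\to p$ and $D\to R(v)(1+R'(v))/p$. This proves the last assertion. □

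**Proof of Lemma 5.** We show by induction, for $N\le n\le\min\{\tau,2N\}$, that period $n$ is tame, that $H_n$ has the sign of $H_N$, and that
$$n|H_n|\ge\Lambda S_n^2,\qquad S_n\le S_N|H_n/H_N|^{1/4}.\tag{A–3}$$
These statements hold at $n=N$ for large $N$, since $u_N^2\le W_N/N\to0$.

Suppose that they hold up to some $n<\min\{\tau,2N\}$. Since $H_n=U_n(p_n+R'(v_n)u_n)+R'(v_n)S_n$, tameness gives $|H_n|\le C\delta n$ and $|U_n|\le C(|H_n|+S_n)$. Therefore
$$W_n^2\le2S_n^2+2U_n^4/n^2\le C\big(S_n^2+\delta^3n|H_n|\big)\le C(\Lambda^{-1}+\delta^3)\,n|H_n| .$$
The last term of (10) is thus at most $C(\Lambda^{-1}+\delta^3)E|H_n|/S_{n+1}$ in absolute value. For large $\Lambda$ and small $\delta$, this is at most $\underline\kappa E|H_n|/(2S_{n+1})$. So $H_{n+1}$ has the same sign as $H_n$, and
$$\Delta\log|H_n|\ge\frac{\underline\kappa E}{4S_{n+1}},\qquad\Delta\log S_n\le\frac{2\delta^2}{S_{n+1}}\le\tfrac14\Delta\log|H_n|.\tag{A–4}$$
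This gives (A–3) at $n+1$.

We have $|H_{n+1}|\le CN$ and $|H_N|\ge1/N$. Hence (A–3) gives $S_{n+1}=O(\sqrt N)$, which is below $\delta^2(n+1)$ for large $N$. Summing the first inequality in (A–4) gives
$$n+1-N=O(\sqrt N\log N).\tag{A–5}$$
So the averages $m$ and $\bar y$ have changed by $o(1)$ since period $N$. Also $|u_{n+1}|\le\delta/2+C\delta^2$. Since $x_k=(m_k+u_k,\ \bar y_k+\alpha_ku_k)$ for every $k$, it follows that
$$x_{n+1}=x+u_{n+1}(1,\alpha_{n+1})+o(1).\tag{A–6}$$
Thus period $n+1$ is tame, which completes the induction. By (A–5), $\tau<2N$ for large $N$.

At period $\tau$ we have $H_\tau/\tau=p_\tau u_\tau+O(\delta^2)$, so $u_\tau$ has the sign of $H_N$. The assertions about $p_\tau-p$ and $x_\tau-x$ follow from (A–6).

By (A–6), the line fitted in period $\tau$ has value $v+o(1)$ at $p$. Its estimated profit at $p$ is therefore $\Pi+o(1)$. That profit function has derivative $F'\mu_\tau$, where $\mu_\tau$ vanishes at $p_\tau$ and has slope below a negative constant between $p$ and $p_\tau$. Its value at $p_\tau$ thus exceeds its value at $p$ by at least a constant times $\delta^2$. Hence $p_\tau F(v_\tau)>\Pi$ for large $N$. □

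**Proof of Lemma 6.** Let $H$ and $W$ be the held values. Hold until period $N_0$. Then use $e_n=-E$ until the first period $N_1$ with $v_{N_1}\le v^*$. We let $N_0\to\infty$. Constants in $O(\cdot)$ may depend on the held history and on $\delta$, but not on $N_0$.

Consider the periods during which $n$ is tame, $S_n\le W+1$ and $|H_n|\le|H|+1$. In these periods $U_n=O(1)$. Hence $\Delta S_n=O(n^{-2})$ and $W_n=S_{n+1}+O(1/n)$. Since $\overline\kappa E/S_{n+1}\le\overline\kappa\delta<1$, equation (10) gives $|H_{n+1}|\le(1-\theta)|H_n|+O(1/n)$ for a fixed $\theta\in(0,1)$. Therefore
$$|H_n|\le(1-\theta)^{n-N_0}|H|+O(1/n).\tag{A–7}$$
By (A–2),
$$\sum_n|\Delta p_n|=O(1/N_0),\qquad\Delta v_n=-\frac E{n+1}+O\big(n^{-2}+|\Delta p_n|\big).$$
For large $N_0$, these estimates show by induction that the three conditions persist until $N_1$. They also give
$$N_1/N_0\to e^{(v-v^*)/E}>1,\qquad x_{N_1}\to x^*,\qquad S_{N_1}\to W,\qquad W_{N_1}\to W .$$

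Put $g_n:=nH_n$ and $\kappa:=\kappa(x^*)$, and fix an integer $q$. By (A–7), $\limsup|g_{N_1-q}|$ is bounded by a constant that does not depend on $q$. Over the $q$ periods before $N_1$, and over any fixed number of further periods with $|e_n|\le E$, Lemma 4 gives
$$g_{n+1}=\Big(1+\frac{\kappa e_n}W\Big)g_n+R''(v^*)\,e_n\Big(W+\frac{\kappa e_n}2\Big)+o(1).$$
For constant $e\ne0$, the limiting recursion has the fixed point
$$g^*(e)=-R''(v^*)\,\frac W\kappa\Big(W+\frac{\kappa e}2\Big).$$
It is a contraction when $e=-E$. Letting $N_0\to\infty$ and then $q\to\infty$ shows that $g_{N_1}\to g^*(-E)$. This limit has the sign of $-R''(v^*)$, because $W\ge1/\delta>\kappa E$.

Suppose first that $s$ is the sign of $-R''(v^*)$. Hold until period $N=kN_1$, where $k$ is a fixed large integer. Holding does not change $H_n$, so $g_N=kg_{N_1}$. Hence $sg_N\ge2\Lambda W^2$ for large $N_0$.

Suppose instead that $s$ is the sign of $R''(v^*)$. Use $e_n=E$ for a fixed large number $k$ of periods, and put $N=N_1+k$. Since $g^*(-E)-g^*(E)=R''(v^*)WE$,
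$$g_N\to g^*(E)+(1+\kappa E/W)^k\,R''(v^*)WE .$$
Again $sg_N\ge2\Lambda W^2$ for large $N_0$.

In both cases $x_N\to x^*$, $S_N\to W$ and $W_N\to W$, which proves the lemma. □

**Proof of Proposition 2.** By the strong law, each $\bar y_{i,n}$ eventually lies in a compact interval on which $R_i>0$. Theorem 1 applies to each seller separately, so $\mathbf z_n$ converges in density. Continuity of $f_i$ and the strong law then give $\bar y_{i,n}\to f_i(\mathbf z_\infty)$.

The fitted line passes through $(m_{i,n},\bar y_{i,n})$. Whenever $z_{i,n}$ is interior, (5) gives
$$\alpha_{i,n}=-\frac{R_i(\bar y_{i,n})}{\psi_i(z_{i,n})-\lambda_im_{i,n}}.$$
The denominator converges in density to $r_i(z_{i,\infty})$. □

**Proof of Proposition 3.** By Lemma 3, the sign of $z_{j,n}-\rho_{j,n}$ is fixed from some period on, under every continuation. Suppose that it is nonnegative; the other case is symmetric. Under every continuation the anchor is then nondecreasing. By (9) and Kronecker's lemma, its limit is the limit in density of seller $j$'s price. Hence $\pi_n(z)\ge\rho_{j,n}$ for all $z$ and all large $n$. On the original path $\rho_{j,n}\to z_{j,\infty}$, so $\pi(z)\ge z_{j,\infty}$.

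Let $a+\alpha z$ be seller $i$'s limit line. If the model captures competition, then
$$h(z):=a+\alpha z-f_i(z,z_{j,\infty})=f_i(z,\pi(z))-f_i(z,z_{j,\infty})\ge0 .$$
By Proposition 2, $h$ vanishes at the interior point $z_{i,\infty}$. So its derivative vanishes there, and $\alpha=\partial f_i(\mathbf z_\infty)/\partial z_i$. The slope formula in Proposition 2 is then the stated first-order condition.

If $f_i$ is affine, then so is $h$, and hence $h\equiv0$. Strict monotonicity in $z_j$ gives $\pi\equiv z_{j,\infty}$. □

**Proof of Proposition 4.** Let $S_{ij,n}:=\sum_{k<n}(z_{i,k}-m_{i,n})(z_{j,k}-m_{j,n})$. Then
$$\alpha_{i,n}=\beta_{ii}+\sum_{j\ne i}\beta_{ij}\frac{S_{ij,n}}{S_{i,n}},\qquad\Delta S_{ij,n}=\frac n{n+1}u_{i,n}u_{j,n}.$$
The anchors are the means. By Lemma 3, $u_{i,n}$ therefore keeps the sign of $z_i^*-m_{i,n_0}$. The chosen price is nondecreasing in the fitted slope, with positive derivative at $\beta_{ii}$.

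(a) For $n>n_0$, each $S_{ij,n}$ is at least a positive constant, while $S_{i,n}=O(n)$. Hence $z_{i,n}-z_i^*\ge b/n$ for some $b>0$. The sum of these differences diverges, so $m_{i,n}$ eventually exceeds $z_i^*$. Since $m_{i,n}$ is increasing, $z_{i,\infty}>z_i^*$.

Symmetric sellers charge a common price from period $n_0$ on, and $S_{ij,n}\le S_{i,n}$. Their fitted slope is therefore at most $\sum_j\beta_{ij}$. So their price is at most the price that is optimal for that slope. Profit at a common price is strictly increasing up to that point, which proves the claim.

(b) Now $S_{12,n}$ is at most a negative constant for $n>n_0$. Thus $z_{i,n}-z_i^*\le-b/n$ for both sellers. It follows that $z_{1,\infty}\le z_1^*$. Since $m_{2,n}$ is decreasing and eventually below $z_2^*$, we also have $z_{2,\infty}<z_2^*$.

Each seller's unique best price is $z_i^*$, whatever its competitor charges, and its profit increases strictly with the competitor's price. Seller 1 faces a lower competing price than at the Nash equilibrium. Seller 2 charges a suboptimal price and faces a competing price that is no higher. Both therefore earn strictly less. □
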